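# Rank-One Matrix Completion: Arbitrary Sampling and Fast Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a bounded $d\times d$ matrix of rank one from $n$ noisy entries whose positions are arbitrary. The minimax prediction error is $d/n$ up to logarithms, but the best guarantee known for a polynomial-time estimator has been $\sqrt{d/n}$. We close this gap up to polylogarithmic factors. For Gaussian noise of known variance, we give a polynomial-time estimator with error $\tilde O(d/n)$ on every fixed pattern and under every unknown sampling distribution. When the sampling distribution is known, we obtain the same rate for any noise of bounded variance, including binary ratings. Neither result assumes incoherence, a spectral gap, or a lower bound on the entries or on the sampling probabilities.

## 1 Introduction

Matrix completion is the task of predicting the entries of a low-rank matrix from a few noisy ones. It underlies collaborative filtering, crowdsourcing and the analysis of panel data. In these applications the observed positions are far from uniform, and they are often related to the matrix itself. It is therefore natural to allow any sampling distribution, and to measure the error under that same distribution.

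The statistical side of this problem is understood. For a bounded $d\times d$ matrix of rank $r$, exponential weights attain mean squared error $\tilde O(rd/n)$ under any distribution (Mai & Alquier, 2015), and this is optimal (Koltchinskii et al., 2011). No polynomial-time implementation of that estimator is known. Least squares is NP-hard already for $r=1$ (Gillis & Glineur, 2011). Convex relaxations are efficient, but without assumptions on the sampling they guarantee only the *slow rate* $\sqrt{rd/n}$. To our knowledge, it has been open whether an efficient estimator can attain the *fast rate* at any rank, including rank one.

We show that at rank one it can. This lowers the number of samples that an efficient estimator needs for error $\varepsilon$ from $O(d/\varepsilon^2)$ to $\tilde O(d/\varepsilon)$. The paper makes three contributions.

1. In Section 2, we treat Gaussian noise. We give a polynomial-time estimator that is minimax optimal, up to logarithms, on *every* pattern of observed positions. It yields the fast rate under every unknown sampling distribution.
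2. In Section 3, we allow any noise of bounded variance, whose law may be unknown and may vary from entry to entry. We obtain the fast rate under every known sampling distribution.
3. In Section 4, we describe the method behind both results. Unbiased estimates of the *squared* entries give access to a quadratic form that vanishes on the hidden factor. We use this form to locate signal that is invisible in the spectrum of the data.

### 1.1 Related Work

Most of the theory assumes uniform sampling. For noiseless entries, the line of work begun by Candès & Recht (2009) has recently reached the optimal sample size (Hariri, 2026; Yan et al., 2026). For noisy entries, Koltchinskii et al. (2011) obtain the fast rate with trace-norm regularization. Negahban & Wainwright (2012) extend it to product distributions. Klopp (2014) extends it to distributions that give each entry a probability comparable to $1/d^2$ or larger. Guarantees for deterministic patterns depend on a spectral gap, or on the distance of the pattern from a rank-one matrix (Bhojanapalli & Jain, 2014; Foucart et al., 2021).

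A second line of work drops these conditions. Srebro & Shraibman (2005) bound the Rademacher complexity of the max-norm ball on any sample. This leads to the rate $\sqrt{rd/n}$ at a constant noise level (Foygel & Srebro, 2011; Cai & Zhou, 2016). A smoothed weighted trace norm gives a similar bound (Foygel et al., 2011). Cai & Zhou (2016) show that the slow rate is optimal over the max-norm ball, so an improvement has to use the rank itself.

Several of our tools are borrowed. Carpentier et al. (2018) use a known variance, or repeated entries, to estimate the risk when constructing confidence sets. We use the same two sources of information to guide the computation. Subtracting the expected contribution of noise from a quadratic form is standard in errors-in-variables regression (Loh & Wainwright, 2012). We also use Gaussian cloning (Brennan et al., 2018), recursive spectral partitioning (Kannan et al., 2004) and Poisson pseudo-likelihood (Gourieroux et al., 1984). Our way of confining the signal to ever sparser subgraphs is in the spirit of the container method of Kleitman & Winston (1982).

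**Rank-One Completion on General Patterns.** The closest works treat rank one on an arbitrary connected pattern. Cosse & Demanet (2021) prove stable recovery by the second level of the Lasserre hierarchy. Like us, they exploit the vanishing of $2\times2$ minors. Hendrickx et al. (2020) analyze weighted least squares on the logarithms of positive entries. Chen et al. (2024) give entrywise bounds by combining ratios along disjoint paths.

These guarantees deteriorate as entries approach zero, and that is the difficult case. Rows and columns with small factors carry little information, so the useful part of the pattern is an unknown subgraph. We allow entries of any sign and any magnitude up to the bound, including zero.

### 1.2 Notation and Preliminaries

Let $\mathcal M$ be the set of matrices $M=uv^\top\in[-1,1]^{d\times d}$. Rectangular matrices are covered by padding with zeros. For a distribution $P$ on $[d]^2$, let $\|X\|_P^2=\sum_eP_eX_e^2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

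We view a set of positions $H$ as a bipartite graph on rows and columns, with $|H|$ edges, and write $\|X\|_H^2=\sum_{e\in H}X_e^2$. The matrix $X_H$ agrees with $X$ on $H$ and is zero elsewhere. We write $a\sim b$ for adjacent vertices, and $\Gamma(a)$ for the set of neighbors of $a$.

We call $X$ *rank one on $H$* if there are numbers $z_a$, one for each vertex, such that $X_{ij}=z_iz_j$ on all edges. To *split* a vertex is to replace it by several copies and divide its edges among them. The copies inherit its factor, so $M$ remains rank one.

The letters $C,c$ denote positive absolute constants that may change from line to line. Running times count operations on real numbers. We treat sampling from standard distributions, symmetric eigendecomposition, and smooth strongly convex minimization over a polytope as exact polynomial-time primitives. Our estimators are randomized, and their output need not have rank one.

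## 2 Gaussian Noise

Let $e_1,\dots,e_n\in[d]^2$ be any list of positions. The list may contain repetitions and may depend on $M$. We observe
$$y_t=M_{e_t}+\sigma g_t,\qquad t=1,\dots,n,\tag{1}$$
where the $g_t$ are independent standard Gaussians and $\sigma>0$ is known.

**Theorem 1.** *There is an estimator, computable in time polynomial in $d$, $n$ and $\log(2+1/\sigma)$, such that for every list of positions and every $M\in\mathcal M$,*
$$\mathbb E\,\frac1n\sum_{t=1}^n(\widehat M_{e_t}-M_{e_t})^2\le C\,\frac{\sigma^2d}{n}\,\log^{51}(4dn+1/\sigma).$$

We have not tried to optimize the exponent of the logarithm. All proofs are in the Appendix.

For $\sigma\le1$, the bound is optimal up to logarithms on each individual pattern. After deleting empty rows and columns, and transposing if necessary, we may assume that every row $i\in[d]$ holds $n_i\ge1$ observations. Take $M=u\mathbf 1^\top$, where the $u_i=\pm\sigma/\sqrt{n_i}$ have independent random signs. Each row is then a two-point problem with signal-to-noise ratio one, and it contributes at least $c\sigma^2$ to the expected total squared error. So every estimator has worst-case risk at least $c\sigma^2d/n$.

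Because Theorem 1 holds for all patterns, it also yields predictions at new positions.

**Corollary 1.** *Suppose that the positions in (1) are drawn independently from an unknown distribution $P$. There is a polynomial-time estimator such that for every $P$ and every $M\in\mathcal M$,*
$$\mathbb E\|\widehat M-M\|_P^2\le C\,\frac{(1+\sigma^2)d}{n}\,\log^{51}(4dn).$$

## 3 General Noise

The estimator of Section 2 uses $y_t^2-\sigma^2$ as an estimate of $M_{e_t}^2$. This is not available when the variance is unknown and depends on the entry. For ratings $y_t\in\{-1,+1\}$, the squares carry no information at all.

Repeated positions provide a substitute, since the product of two independent observations of an entry has mean $M_e^2$. There may be only about $(n/d)^2$ such pairs in the whole sample. They suffice, provided that we know $P$ and can weight them correctly.

**Theorem 2.** *Let $(e_t,y_t)$, $t=1,\dots,n$, be independent and identically distributed, with*
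$$e_t\sim P,\qquad\mathbb E[y_t\mid e_t]=M_{e_t},\qquad\operatorname{Var}(y_t\mid e_t)\le\sigma^2.$$
*There is a polynomial-time estimator, given $P$ and the upper bound $\sigma$, such that for every $M\in\mathcal M$,*
$$\mathbb E\|\widehat M-M\|_P^2\le C\,\frac{(1+\sigma^2)d}{n}\,\log^{51}(4dn).$$

## 4 Role of Second Moments

An example shows why the squared entries matter. Take unit noise and a $D$-regular pattern. Let $M$ have entries $\pm1$ on a rectangle that contains half of the rows and half of the columns, and let it vanish elsewhere. Suppose that each vertex of the rectangle has only $D'$ observed entries inside it, where $1\ll D'\ll\sqrt D$.

The zero estimator has error of order $D'/D$, far above $d/n=1/D$. Yet the observed signal has spectral norm at most $D'$, far below the norm $\sqrt D$ of the noise. The sum of squares in a single row does not help either, since it shifts by $D'$ and fluctuates by $\sqrt D$.

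Now add up these sums over all rows adjacent to one column. For a typical column outside the rectangle, the total shifts by order $DD'$ and fluctuates by only order $D$. So second moments reveal the signal at distance two. The next definition records what we need in order to use them.

**Definition 1 (Probe).** *A probe of $M$ on a pattern $G$ is a family of pairs $(y_e,q_e)_{e\in G}$, independent across $e$, such that*
$$\mathbb Ey_e=M_e,\qquad\mathbb Eq_e=M_e^2,\qquad\operatorname{Var}y_e\le1,\qquad\operatorname{Var}q_e\le1+M_e^2.$$

After rescaling, each of our two observation models supplies a polylogarithmic number of independent probes. Both theorems then reduce to the following one. From now on $\ell=\lceil C_0\log(2dB/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $G\subseteq[d]^2$, $B\ge1$ and $\delta\in(0,1/2]$ be given, and let $M=uv^\top$ have all its entries in $[-B,B]$. From $R=O(\ell^4)$ independent probes, one can compute in time polynomial in $d$ and $\ell$ a matrix $\widehat M$ such that*
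$$\|\widehat M-M\|_G^2\le Cd\,\ell^{46}$$
*with probability at least $1-\delta$.*

### 4.1 A Coarse Fit

For a graph $H$, let $m_i=(M_{ij})_{j\in\Gamma(i)}$ be the observed part of row $i$. Define
$$h_j=\sum_{i\sim j}\|m_i\|^2,\qquad L=\operatorname{diag}(h)-M_H^\top M_H.$$
For every vector $x$ indexed by the columns,
$$x^\top Lx=\sum_i\Big(\|m_i\|^2\|x_{\Gamma(i)}\|^2-\langle m_i,x_{\Gamma(i)}\rangle^2\Big)=\sum_i\|x_{\Gamma(i)}\|^2\operatorname{dist}\big(m_i,\mathbb Rx_{\Gamma(i)}\big)^2.\tag{2}$$
Hence $L\succeq0$. Moreover $v^\top Lv=0$, because $m_i=u_iv_{\Gamma(i)}$.

The right side of (2) is the error of regressing each row on $x$, with row $i$ weighted by $\|x_{\Gamma(i)}\|^2$. These weights turn a nonconvex loss into a quadratic form. Its diagonal term consists of the distance-two sums from the example, so probes estimate it accurately.

The drawback is that (2) says little about rows of small weight. We therefore combine many approximate null vectors of $L$, until they *cover* a set of columns that holds half of $\|v\|^2$. A row with many covered neighbors has a large weight and can be fitted. Every other row has few edges to covered columns, and we set those edges aside. We then delete the covered columns and repeat. After $O(\ell)$ rounds the rest of $v$ is negligible. Fewer than half of the edges have been set aside, so we can recurse on them.

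A *piece* is a graph with at most $2d$ vertices on each side, obtained from a subgraph of $G$ by splitting vertices. The next two propositions are in the setting of Theorem 3. Each holds with probability at least $1-Cd^2\ell^3e^{-\ell}$, and each algorithm runs in polynomial time.

**Proposition 1 (Coarse fit).** *Let $H\subseteq G$ and $\kappa\ge1$ be given, with $\|M\|_H^2\le\kappa d$. Using $O(\ell^3)$ probes, one can partition the edges of $H$ into $O(\ell^3)$ pieces and compute a matrix $F$, rank one on each piece, such that*
$$\|F-M\|_H^2\le C\ell^7d\sqrt\kappa.$$

The bound depends on the observed energy $\kappa d$, and not on the number of edges over which that energy is hidden. The *relative* error is therefore small as soon as $\kappa$ exceeds a polylogarithmic threshold.

### 4.2 Refinement

Dividing $M$ entrywise by a coarse fit gives a rank-one matrix that is close to one on most edges. If it were close to one on all edges, its logarithm would be an additive model, which a convex program can fit at the optimal rate. The exceptional edges may have the wrong sign or be very large. A second use of the squared entries removes all of them.

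**Proposition 2 (Refinement).** *There is $\gamma=\Theta(\ell^{-12})$ with the following property. Let $H$ be a piece and let $F$ be a given matrix, rank one on $H$, with $\mu\le|F_e|<2\mu$ for all $e\in H$. Suppose that*
$$\max\{d,\|F-M\|_H^2\}\le\gamma\mu^2|H|.$$
*Using $O(\ell)$ probes, one can find $H'\subseteq H$ with $|H'|\ge0.99|H|$ and a matrix $\widehat M$ with $\|\widehat M-M\|_{H'}^2\le Cd$.*

Together, the two propositions estimate part of the matrix at the fast rate and halve the bound on the energy of the rest. The rest is an instance of the same problem. Repeating this $O(\ell)$ times gives Theorem 3.

## 5 Conclusion

For rank-one matrices, the fast rate is attainable in polynomial time under arbitrary sampling, if either the noise is Gaussian with known variance or the sampling distribution is known. We make no claim when neither condition holds. The logarithmic factors are large, so the improvement over the slow rate is asymptotic. We also do not resolve the question for higher ranks, since identity (2) relies on all rows being multiples of a single vector.

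## References

Bhojanapalli, S. and Jain, P. Universal matrix completion. *ICML*, 2014.

Brennan, M., Bresler, G., and Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

Cai, T. T. and Zhou, W.-X. Matrix completion via max-norm constrained optimization. *Electronic Journal of Statistics*, 2016.

Candès, E. J. and Recht, B. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 2009.

Carpentier, A., Klopp, O., Löffler, M., and Nickl, R. Adaptive confidence sets for matrix completion. *Bernoulli*, 2018.

Chen, Y., Xi, X., and Yu, C. L. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv preprint, 2024.

Cosse, A. and Demanet, L. Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation. *Foundations of Computational Mathematics*, 2021.

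Foucart, S., Needell, D., Pathak, R., Plan, Y., and Wootters, M. Weighted matrix completion from non-random, non-uniform sampling patterns. *IEEE Transactions on Information Theory*, 2021.

Foygel, R. and Srebro, N. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

Foygel, R., Salakhutdinov, R., Shamir, O., and Srebro, N. Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS*, 2011.

Gillis, N. and Glineur, F. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 2011.

Gourieroux, C., Monfort, A., and Trognon, A. Pseudo maximum likelihood methods: Applications to Poisson models. *Econometrica*, 1984.

Hariri, E. Optimal matrix completion. arXiv:2611.40571, 2026.

Hendrickx, J. M., Olshevsky, A., and Saligrama, V. Minimax rank-1 matrix factorization. *AISTATS*, 2020.

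Kannan, R., Vempala, S., and Vetta, A. On clusterings: Good, bad and spectral. *Journal of the ACM*, 2004.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

Klopp, O. Noisy low-rank matrix completion with general sampling distribution. *Bernoulli*, 2014.

Koltchinskii, V., Lounici, K., and Tsybakov, A. B. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 2011.

Loh, P.-L. and Wainwright, M. J. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 2012.

Mai, T. T. and Alquier, P. A Bayesian approach for noisy matrix completion: Optimal rate under general sampling distribution. *Electronic Journal of Statistics*, 2015.

Negahban, S. and Wainwright, M. J. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *JMLR*, 2012.

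Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

Srebro, N. and Shraibman, A. Rank, trace-norm and max-norm. *COLT*, 2005.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., and Zhou, B. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

---

# Appendix

## A Auxiliary Results

We take $C_0$ large enough that $\ell\ge\log_2(16dB)$. The other constants in Appendices A–C do not depend on $C_0$.

**Theorem 4 (Matrix Bernstein inequality; Tropp, 2012).** *Let $Z_k$ be independent, mean-zero $d_1\times d_2$ random matrices with $\|Z_k\|\le b$. Suppose that $\|\sum_k\mathbb EZ_kZ_k^\top\|\le V$ and $\|\sum_k\mathbb EZ_k^\top Z_k\|\le V$. Then for $t\geq0$,*
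$$\Pr\Big(\Big\|\sum_kZ_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{V+bt/3}\Big).$$

**Theorem 5 (Cheeger's inequality; Sinclair & Jerrum, 1989).** *Let $Q$ be a symmetric stochastic matrix on a set $\mathcal C$, with second largest eigenvalue $1-\lambda$. Thresholding a corresponding eigenvector gives a nonempty set $S$ with $|S|\le|\mathcal C|/2$ and*
$$\sum_{a\in S,\,b\notin S}Q_{ab}\le\sqrt{2\lambda}\,|S|.$$

**Lemma 1 (Degree reduction).** *Let $|H|>d$ and $D=\lceil|H|/d\rceil$. Then $dD/2\le|H|\le dD$. By splitting vertices, one can make all degrees at most $D$ while adding at most $d$ vertices to each side.*

*Proof.* We have $D\ge2$ and $(D-1)d<|H|\le Dd$. Replace each vertex of degree $k\geq1$ by $\lceil k/D\rceil\le1+k/D$ copies. This adds at most $|H|/D\le d$ vertices to each side. ∎

**Lemma 2 (Median estimates).** *Suppose that a statistic of one probe has mean $\theta$ and variance at most $V$. Its median over $8\ell+1$ independent probes is within $2\sqrt V$ of $\theta$, with probability at least $1-e^{-\ell}$.*

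*Proof.* By Chebyshev's inequality, each value is within $2\sqrt V$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, a majority are within this distance except with probability $e^{-(8\ell+1)/8}$. ∎

Below, to *estimate* a quantity means to apply Lemma 2 with probes that have not been used before. Statistics that are specified at the same time share the same probes.

**Lemma 3 (Spectral estimate).** *Let $H$ be a piece with degrees at most $D$. From $O(\ell)$ probes one can compute $Y$ such that $\|Y-M_H\|\le C\ell\sqrt D$, with probability at least $1-(d^2+1)e^{-\ell}$.*

*Proof.* Estimate each $M_e$, $e\in H$, by $\widetilde M_e$, and condition on the event that $|\widetilde M_e-M_e|\le2$ for all $e$. Take one more probe. Let $Y_e$ be $y_e$ clipped to the interval $\widetilde M_e\pm4\sqrt D$, and let $Y=0$ outside $H$.

The interval contains $M_e\pm2\sqrt D$, so
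$$|\mathbb EY_e-M_e|\le\mathbb E\big(|y_e-M_e|-2\sqrt D\big)_+\le\frac1{2\sqrt D}.$$
Each row and column has at most $D$ edges, so $\|\mathbb EY-M_H\|\le\sqrt D/2$.

Clipping does not increase variance. Theorem 4 therefore applies to $Y-\mathbb EY$ with $V=D$ and $b=8\sqrt D$. Taking $t=C\ell\sqrt D$ makes its failure probability at most $e^{-\ell}$. ∎

In the proofs of Propositions 1 and 2, we argue on the event that all random steps succeed. Each proof involves at most $Cd^2\ell^3$ failure events, each of probability at most $e^{-\ell}$ given the past. If a step cannot be carried out, or a stated bound on the number of rounds or pieces would be exceeded, the algorithm stops and outputs zero. So the bounds on time and on the number of probes always hold.

## B The Coarse Fit

For a set $U$ of coordinates, let $I_U$ be the coordinate projection onto $U$, and write $x_U=I_Ux$.

**Lemma 4 (Covering).** *Let $W\succeq0$ be indexed by a set $S$, and let $\beta>0$. In polynomial time one can find $\Sigma\succeq0$ and $U\subseteq S$ such that*
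$$\Sigma_{jj}\ge1\ \text{ for }j\in S\setminus U,\qquad\operatorname{tr}(W\Sigma)\le\beta|S|,\qquad W\succeq\beta I_U.$$

*Proof.* Start from $\Sigma=0$ and maintain $U=\{j:\Sigma_{jj}<1\}$. While $W-\beta I_U$ has a negative eigenvalue, take a corresponding eigenvector $x$. Then
$$0\le x^\top Wx<\beta\|x_U\|^2,$$
so $x_U\ne0$. Scale $x$ so that $\max_{j\in U}(\Sigma_{jj}+x_j^2)=1$, and add $xx^\top$ to $\Sigma$.

Each step removes an element from $U$, so there are at most $|S|$ steps. On termination, $W\succeq\beta I_U$.

Each step increases $\operatorname{tr}(W\Sigma)$ by at most $\beta\sum_{j\in U}x_j^2$, where $U$ is the set at the start of the step. Over all steps, any one coordinate contributes at most $1$ to these sums. Hence $\operatorname{tr}(W\Sigma)\le\beta|S|$. ∎

**Proof of Proposition 1.** If $|H|\le d$, estimate each entry separately. The total squared error is at most $4d$. After splitting $H$ into disjoint edges, we have a single piece on which this estimate is rank one.

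For $|H|>d$ we describe a *sweep*. It uses $O(\ell^2)$ probes and places at least half of the edges into $O(\ell^2)$ pieces, with total squared error at most $C\ell^6d\sqrt\kappa$. The other edges are set aside. Viewed on the original vertex set, they satisfy the same energy bound. So at most $\ell$ sweeps reduce the problem to the case $|H|\le d$, which proves the proposition.

To begin a sweep, apply Lemma 1. Each side now has at most $2d$ vertices, all degrees are at most $D$, and $|H|\ge dD/2$.

*Step 1: Bounding $h$.* In $H$, or in any subgraph, the statistic $\sum_{i\sim j}\sum_{j'\sim i}q_{ij'}$ involves at most $D^2$ edges, each of them once. Its mean is $h_j$ and its variance is at most $D^2+h_j$. So we can estimate $h_j$ by $\widehat h_j$ with
$$|\widehat h_j-h_j|\le2D+2\sqrt{h_j}.\tag{3}$$

Set aside all columns with $\widehat h_j>30\kappa D$, together with their edges. By (3), each such column has $h_j>16\kappa D$. Since $\sum_jh_j\le D\|M\|_H^2\le\kappa dD$, there are at most $d/16$ of them. They carry at most $dD/16$ edges.

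For each remaining column, (3) and the inequality $2\sqrt{h_j}\le h_j/2+2$ give
$$h_j\le68\kappa D.\tag{4}$$
Call the remaining graph $H_1$. Deleting edges can only decrease $h$, so (4) holds in every subgraph of $H_1$.

*Step 2: Covering half of $v$.* We run $T=3\ell$ rounds. Round $t$ starts with a graph $H_t\subseteq H_1$ with column set $S_t$. Within this round, $m_i$, $\Gamma$, $h$ and $L$ refer to $H_t$, and $A=M_{H_t}$.

Since $L\succeq0$, inequality (4) gives $\|A\|^2\le68\kappa D$. Estimate $h$ as in (3) and $A$ as in Lemma 3, and put $\widehat L=\operatorname{diag}(\widehat h)-Y^\top Y$. Then
$$\|\widehat L-L\|\le\max_j|\widehat h_j-h_j|+2\|A\|\|Y-A\|+\|Y-A\|^2\le\tau,$$
where $\tau=C\ell^2D\sqrt\kappa$ is known. The matrix $W=\widehat L+\tau I$ therefore satisfies
$$0\preceq L\preceq W\preceq L+2\tau I.$$

Apply Lemma 4 with $\beta=4\tau$ to obtain $\Sigma$ and $U$. Call the columns in $S_t\setminus U$ *covered*. We have
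$$\operatorname{tr}(L\Sigma)\le\operatorname{tr}(W\Sigma)\le8\tau d.\tag{5}$$
Since $v_{S_t}^\top Lv_{S_t}=0$, we also have
$$4\tau\|v_U\|^2\le v_{S_t}^\top Wv_{S_t}\le2\tau\|v_{S_t}\|^2.\tag{6}$$

Call a row *selected* if it has at least $D/(16T)$ covered neighbors. All edges of $H_t$ at selected rows are fitted in Step 3. Set aside the edges between unselected rows and covered columns. There are at most $2d\cdot D/(16T)$ of these. Let $H_{t+1}$ consist of the edges between unselected rows and $S_{t+1}=U$.

*Step 3: Fitting the selected rows.* Draw $J=12\ell$ independent vectors $x\sim N(0,\Sigma)$.

A positive semidefinite quadratic form in $x$ is a nonnegative combination of at most $2d$ squares of independent standard Gaussians. This has two consequences:

- It is at most $4\ell$ times its mean, except with probability $4de^{-2\ell}\le e^{-\ell}$.
- Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half of its mean with probability at least $1/12$.

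By the first fact and (5), all $J$ vectors satisfy $x^\top Lx\le32\ell\tau d$.

For a selected row $i$, we have $\mathbb E\|x_{\Gamma(i)}\|^2\ge D/(16T)$. By the second fact, except with probability $(11/12)^J\le e^{-\ell}$, one of the $J$ vectors has $\|x_{\Gamma(i)}\|^2\ge D/(32T)$. Assign row $i$ to the first such vector.

The rows assigned to one vector $x$, with their edges in $H_t$, form one piece. By (2),
$$\sum_{i\text{ assigned to }x}\operatorname{dist}\big(m_i,\mathbb Rx_{\Gamma(i)}\big)^2\le\frac{32T}{D}\,x^\top Lx\le C\ell^4d\sqrt\kappa.\tag{7}$$

For each of these rows, the statistic $\sum_{j\sim i}y_{ij}x_j/\|x_{\Gamma(i)}\|$ has variance at most one. Estimate its mean by $c_i$, and put $F_{ij}=c_ix_j/\|x_{\Gamma(i)}\|$. This is rank one on the piece. By Pythagoras, its squared error on row $i$ is at most $\operatorname{dist}(m_i,\mathbb Rx_{\Gamma(i)})^2+4$. So the squared error on the piece is at most $C\ell^4d\sqrt\kappa$.

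*Step 4: Accounting.* By (6), $\|v_{S_{T+1}}\|^2\le2^{-T}\cdot2d\|v\|_\infty^2$. Since $\|u\|_\infty\|v\|_\infty\le B$ and there are at most $d^2$ edges,
$$\|M\|_{H_{T+1}}^2\le2^{-T}\cdot2d^3B^2\le1.$$
We make $H_{T+1}$ one more piece, with $F=0$.

There are at most $TJ+1=O(\ell^2)$ pieces, so the total squared error is at most $C\ell^6d\sqrt\kappa$. The number of edges set aside is at most
$$\frac{dD}{16}+T\cdot\frac{2dD}{16T}=\frac{3dD}{16}\le\frac38|H|.$$
Each round uses $O(\ell)$ probes. This establishes all the claimed properties of a sweep. ∎

## C Refinement

We begin with the case in which all entries are known to be close to one.

**Lemma 5 (Convex fit).** *Let $H$ have at most $6d$ vertices, and let $N$ be rank one on $H$, with $N_e\in[1/2,2]$ for all $e\in H$. Let $\mathcal T\subseteq\mathbb R^H$ be the space of vectors $(\xi_i+\zeta_j)_{(i,j)\in H}$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Given $p\in\mathcal T$, let $\widehat t$ minimize*
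$$\sum_{e\in H}\exp(t_e)-\langle p,t\rangle\qquad\text{over }t\in\mathcal T,\ \|t\|_\infty\le\log2.$$
*Then $\widehat N=\exp(\widehat t)$, taken entrywise, satisfies $\|\widehat N-N\|_H\le4\|p-\Pi N\|$.*

*Proof.* The vector $t^*=\log N$ is feasible, because $\log N_{ij}=\log|z_i|+\log|z_j|$. First-order optimality gives $\langle\widehat N-p,\,t^*-\widehat t\rangle\ge0$.

On $[-\log2,\log2]$, the derivative of the exponential lies in $[1/2,2]$. Since $\widehat t-t^*\in\mathcal T$,
$$\tfrac12\|\widehat t-t^*\|^2\le\langle\widehat N-N,\,\widehat t-t^*\rangle\le\langle p-\Pi N,\,\widehat t-t^*\rangle.$$
Therefore $\|\widehat N-N\|_H\le2\|\widehat t-t^*\|\le4\|p-\Pi N\|$. ∎

**Proof of Proposition 2.** If $|H|\le d$, estimate each entry separately and take $H'=H$. Otherwise apply Lemma 1. The graph now has at most $6d$ vertices, all degrees are at most $D$, and $dD/2\le|H|\le dD$.

Fix the parameters
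$$\epsilon=10^{-4},\quad\lambda=\frac{\epsilon^2}{288\ell^2},\quad k=\Big\lceil\frac{3\ell}\lambda\Big\rceil,\quad\theta=\frac{10^{-6}}k,\quad\theta'=\epsilon^3\theta,\quad\gamma=\Big(\frac{\theta'}{216k}\Big)^2.$$
Then $k=\Theta(\ell^3)$ and $\gamma=\Theta(\ell^{-12})$.

Let $N_e=M_e/F_e$ and $s=1/\mu$. The matrix $N$ is rank one on $H$, say $N_{ij}=z_iz_j$. The hypothesis gives
$$\sum_{e\in H}(N_e-1)^2\le\gamma dD,\qquad s^2\le\gamma D.\tag{8}$$

From a probe, form $y'_e=y_e/F_e$ and $q'_e=q_e/F_e^2-2y'_e+1$. Their means are $N_e$ and $(N_e-1)^2$. We have $\operatorname{Var}y'_e\le s^2$. Using $N_e^2\le2+2(N_e-1)^2$, we also have
$$\operatorname{Var}q'_e\le2(s^4+s^2N_e^2)+8s^2\le2s^4+12s^2+4s^2(N_e-1)^2.\tag{9}$$

Our goal is to find a large subgraph on which every $N_e$ lies in $[1/2,2]$.

*Step 1: Clusters that mix quickly.* On a vertex set $\mathcal C$, consider the walk that crosses each incident edge inside $\mathcal C$ with probability $1/(2D)$, and otherwise stays where it is. Its transition matrix is symmetric and positive semidefinite.

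Start with the set of all vertices. Whenever a set with at least two vertices has spectral gap below $\lambda$, divide it by Theorem 5 and delete the crossing edges. There are at most $2D\sqrt{2\lambda}|S|$ of them, where $S$ is the smaller side. A vertex lies on the smaller side at most $\log_2(6d)\le\ell$ times. So the total number of deleted edges is at most
$$2D\sqrt{2\lambda}\cdot6d\ell=\epsilon dD.$$

Call the final sets *clusters*, and discard clusters with a single vertex. Let $H_0$ be the remaining graph and $Q$ its transition matrix. From now on, adjacency refers to $H_0$. For $a,b$ in the same cluster $\mathcal C$,
$$(Q^k)_{ab}\le\frac1{|\mathcal C|}+e^{-3\ell}\le\frac{1.01}{|\mathcal C|}.\tag{10}$$

*Step 2: Most factors are close to one.* Define
$$\rho(a)=\frac1D\sum_{e\in H_0:\,e\ni a}(N_e-1)^2,\qquad f=\sum_{t=0}^{k-1}Q^t\rho,\qquad\bar f(a)=\frac1D\sum_{b\sim a}f(b).$$
By (8), $\sum_a\bar f(a)\le\sum_af(a)\le2k\gamma d$.

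Call $a$ *good* if $f(a)\le\theta$. At most $2k\gamma d/\theta\le\epsilon d$ vertices are not good. The algorithm does not know which vertices are good.

Let $a$ be a good vertex in a cluster $\mathcal C$, and run the walk for $k$ steps from $a$. The sum of $(N_e-1)^2$ over the edges crossed has expectation $f(a)/2$. So it is at most $2\theta$ with probability at least $3/4$. On this event, Cauchy–Schwarz gives
$$\sum|N_e-1|\le\sqrt{2k\theta}<0.0015.$$
By (10), the possible endpoints of such walks make up more than half of $\mathcal C$. In particular, some such walk leaves $a$, so $z_a\ne0$.

Any two good vertices of $\mathcal C$ have such an endpoint in common. They are therefore joined by a walk on which $\sum|N_e-1|\le0.003$. On this walk every $N_e$ is positive, and $\sum|\log N_e|\le0.004$.

Within a cluster, we may multiply all row factors by a nonzero number and divide all column factors by it. This does not change $N$ on $H_0$. In each cluster that has a good vertex, use this freedom to give one good vertex the factor $1$. Solving $N_{ij}=z_iz_j$ along the walks above then shows that
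$$|z_a-1|\le0.01\qquad\text{for every good vertex }a.\tag{11}$$

*Step 3: Testing $\bar f$.* Fix a vertex $a$ and let $\omega=\sum_{t<k}Q^t\mathbf 1_{\Gamma(a)}$. Then $0\le\omega_b\le k$ for all $b$, and $\sum_b\omega_b\le kD$. Since $Q$ is symmetric,
$$\bar f(a)=\sum_{e\in H_0}c_e(N_e-1)^2,\qquad c_{ij}=\frac{\omega_i+\omega_j}{D^2}.$$
The coefficients satisfy $0\le c_e\le2k/D^2$ and $\sum_ec_e\le k$. By (8) and (9),
$$\operatorname{Var}\sum_ec_eq'_e\le\frac{2k}{D^2}\Big(k(2s^4+12s^2)+4s^2\bar f(a)\Big)\le28k^2\gamma+8k\gamma\bar f(a).$$
So we can estimate $\bar f(a)$ with error at most
$$11k\sqrt\gamma+2\sqrt{8k\gamma\bar f(a)}\le\tfrac12\bar f(a)+27k\sqrt\gamma=\tfrac12\bar f(a)+\tfrac18\theta'.$$

Say that $a$ *passes* if its estimate is at most $\theta'/4$. A vertex that passes has $\bar f(a)\le\theta'$. A vertex that fails has $\bar f(a)>\theta'/12$, so at most $24k\gamma d/\theta'\le\epsilon d$ vertices fail.

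*Step 4: Testing individual factors.* Let $V_1$ be the set of vertices that pass and have degree at least $\epsilon D$ in $H_0$. Let $V_2$ be the set of vertices of $V_1$ with at least $\epsilon D$ neighbors in $V_1$. Put $\Delta_a=(|z_a-1|-0.02)_+$.

A vertex $a\in V_1$ has at most $D\bar f(a)/\theta\le\epsilon^3D$ neighbors that are not good. So it has at least $\epsilon D/2$ good neighbors. For each good neighbor $b$, inequality (11) gives
$$|z_az_b-1|=z_b\,|z_a-1/z_b|\ge0.99\,\Delta_a.$$
Hence $\rho(a)\ge\epsilon\Delta_a^2/4$ for every $a\in V_1$.

Now let $a\in V_2$ and $\Gamma_1=\Gamma(a)\cap V_1$. Since $\rho\le f$,
$$\frac1{|\Gamma_1|}\sum_{b\in\Gamma_1}\Delta_b^2\le\frac4{\epsilon^2D}\sum_{b\sim a}\rho(b)\le\frac{4\bar f(a)}{\epsilon^2}\le4\epsilon\theta\le10^{-4}.$$
So the average $\bar z$ of $z_b$ over $b\in\Gamma_1$ lies in $[0.97,1.03]$.

The average of $y'_e$ over the edges from $a$ to $\Gamma_1$ has mean $z_a\bar z$. Its variance is at most $s^2/(\epsilon D)\le\gamma/\epsilon$. We can therefore estimate $z_a\bar z$ to within $0.01$.

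Let $V_3$ be the set of vertices of $V_2$ whose estimate lies in $[0.9,1.1]$. By (11), $V_3$ contains every good vertex of $V_2$. Conversely, every $a\in V_3$ has $z_a\in[0.86,1.15]$.

Let $H'$ be the subgraph of $H_0$ induced by $V_3$. Then $N_e\in[1/2,2]$ on all of $H'$. The edges outside $H'$ are accounted for as follows:

- At most $\epsilon dD$ were deleted in Step 1.
- At most $\epsilon dD$ meet a vertex that fails the test.
- At most $6\epsilon dD$ meet a vertex of degree below $\epsilon D$.
- At most $6\epsilon dD$ lie inside $V_1$ and meet $V_1\setminus V_2$.
- At most $\epsilon dD$ meet $V_2\setminus V_3$, since those vertices are not good.

The total is at most $15\epsilon dD\le30\epsilon|H|<0.01|H|$.

*Step 5: Fitting.* Apply Lemma 5 to $H'$. The space $\mathcal T$ has dimension at most $6d$. For each vector in an orthonormal basis of $\mathcal T$, its inner product with $y'$ has variance at most $s^2$. Estimating the means of these inner products gives $p\in\mathcal T$ with $\|p-\Pi N\|^2\le24s^2d$.

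Lemma 5 then gives $\|\widehat N-N\|_{H'}^2\le384s^2d$. Put $\widehat M_e=F_e\widehat N_e$. Since $|F_e|<2\mu=2/s$, we obtain $\|\widehat M-M\|_{H'}^2\le1536\,d$.

Steps 3, 4 and 5 each use $8\ell+1$ probes. ∎

## D Proofs of the Main Results

**Proof of Theorem 3.** We maintain a graph $G'\subseteq G$ of unresolved edges and a number $\kappa$ such that $\|M\|_{G'}^2\le\kappa d$. Initially $G'=G$ and $\kappa=dB^2$. Let $\kappa_0=C_1\ell^{46}$, where $C_1$ is a large absolute constant. While $\kappa\ge\kappa_0$, we perform the following iteration.

Apply Proposition 1 to $G'$. It returns $O(\ell^3)$ pieces and a fit $F$ with
$$\|F-M\|_{G'}^2\le\eta:=C\ell^7d\sqrt\kappa.$$
We may assume $\eta\ge d$. Since $\kappa\ge\kappa_0$, we have $\eta\le0.01\kappa d$, and hence $\|F\|_{G'}^2\le2\kappa d$.

Leave unresolved all edges with $|F_e|<d^{-1/2}$. They contribute at most $d$ to $\sum F_e^2$. On the other edges, $|F_e|\in[d^{-1/2},2dB]$. Divide the remaining edges of each piece according to the dyadic interval $[\mu,2\mu)$ that contains $|F_e|$. This gives $O(\ell^4)$ smaller pieces $H$, which we treat in one of two ways.

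- If $\gamma\mu^2|H|<\eta$, leave $H$ unresolved. It contributes at most $4\eta/\gamma$ to $\sum F_e^2$.
- Otherwise Proposition 2 applies. Fix $\widehat M$ on $H'$, at a squared error of at most $Cd$, and leave $H\setminus H'$ unresolved. These edges contribute at most $4\mu^2\cdot0.01|H|\le0.04\|F\|_H^2$ to $\sum F_e^2$.

Let $G''$ be the graph of edges left unresolved. Then
$$\|F\|_{G''}^2\le d+C\ell^4\eta/\gamma+0.08\kappa d\le C\ell^{23}d\sqrt\kappa+0.08\kappa d\le0.1\kappa d,$$
where the last step holds for large $C_1$. Therefore
$$\|M\|_{G''}^2\le2\|F\|_{G''}^2+2\eta\le\kappa d/2.$$
We replace $G'$ by $G''$ and $\kappa$ by $\kappa/2$.

After at most $2\ell$ iterations we have $\kappa<\kappa_0$. We then output zero on all remaining entries. The total squared error on $G$ is at most $C\ell^5d+\kappa_0d\le Cd\ell^{46}$.

Within an iteration, the calls to Proposition 2 concern disjoint sets of edges, so they can share probes. Each iteration thus uses $O(\ell^3)$ probes, and the whole algorithm uses $O(\ell^4)$. There are $O(\ell^5)$ calls to the two propositions. The failure probability is therefore at most $Cd^2\ell^8e^{-\ell}$, which is at most $\delta$ when $C_0$ is large. ∎

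In the remaining proofs, we clip all outputs to $[-1,1]$. Clipping never increases the error, and it bounds each squared error by $4$.

**Proof of Theorem 1.** Put $B=\max\{1,\sqrt n/\sigma\}$ and $\delta=\min\{1/2,\sigma^2/n\}$. Let $\ell$ and $R$ be as in Theorem 3, so that $\ell\le C\log(4dn+1/\sigma)$.

Let $n_e$ be the number of observations at position $e$. For $w=1,2,4,\dots$, let $G_w=\{e:w\le n_e<2w\}$. At most $\ell$ of these graphs are nonempty, and we treat them separately.

For $e\in G_w$, average the observations at $e$. Add independent Gaussian noise of variance $\sigma^2/w-\sigma^2/n_e$, which gives $\bar y_e\sim N(M_e,\sigma^2/w)$. Draw independent standard Gaussians $g_{e,1},\dots,g_{e,R}$, with average $\bar g_e$, and put
$$Z_{e,r}=\bar y_e+\sigma\sqrt{R/w}\,(g_{e,r}-\bar g_e).$$
These variables are jointly Gaussian, with mean $M_e$ and variance $R\sigma^2/w$. For $r\ne r'$, their covariance is $\sigma^2/w-\sigma^2/w=0$. So they are independent.

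Let $\alpha^2=w/(4R\sigma^2)$, so that $\alpha\le B$. For each $r$, set $y_e=\alpha Z_{e,r}$ and $q_e=y_e^2-1/4$. Then $y_e\sim N(\alpha M_e,1/4)$, and
$$\mathbb Eq_e=\alpha^2M_e^2,\qquad\operatorname{Var}q_e=\alpha^2M_e^2+1/8.$$
We thus have $R$ independent probes of $\alpha M$ on $G_w$.

Apply Theorem 3 and divide its output by $\alpha$. With probability at least $1-\delta$,
$$\sum_{e\in G_w}n_e(\widehat M_e-M_e)^2\le2w\cdot\frac{Cd\ell^{46}}{\alpha^2}\le C\sigma^2d\ell^{50}.$$
Failures add at most $4\delta n\le4\sigma^2$ to the expected total squared error. Summing over $w$ and dividing by $n$ proves the theorem. ∎

**Proof of Corollary 1.** By adding independent Gaussian noise, we may assume that $\sigma\ge1$.

The estimator of Theorem 1 uses only the count and the average at each position, so it does not depend on the order of the observations. Suppose that we run it on $n+1$ independent observations. By exchangeability, its expected squared error at $e_{n+1}$ equals its expected average squared error. Conditioning on the positions and applying Theorem 1, this is at most
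$$\varepsilon_n:=C\,\frac{\sigma^2d}{n}\,\log^{51}(4dn).$$

To predict position $e$ from $n$ observations, append the artificial observation $(e,\xi)$, where $\xi$ is uniform on $[-\sigma,\sigma]$. Run the estimator, and let $\widehat M_e$ be its output at $e$. Predicting all positions takes $d^2$ runs.

Since $|M_e|\le1\le\sigma$, the density of $N(M_e,\sigma^2)$ on $[-\sigma,\sigma]$ is at least $\exp(-2)/(\sigma\sqrt{2\pi})$. So the density of $\xi$ is everywhere at most $10$ times the density of a true observation at $e$. The loss is nonnegative, so averaging over $e\sim P$ gives $\mathbb E\|\widehat M-M\|_P^2\le10\,\varepsilon_n$. ∎

**Proof of Theorem 2.** Put $\nu^2=1+\sigma^2$, $B=\sqrt n$ and $\delta=1/(2n)$. Let $\ell$ and $R$ be as in Theorem 3, so that $\ell\le C\log(4dn)$.

Output zero at every position with $P_e<1/(dn)$. These positions have total mass at most $d/n$, so they contribute at most $d/n$ to the risk.

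Draw $R$ independent Poisson variables of mean $n/(2R)$, and use them as the sizes of consecutive batches of observations. If their sum exceeds $n$, output zero everywhere. By the Chernoff bound, this has probability at most $e^{-n/6}\le6/n$. At a cost of $C/n$ in the risk, we may therefore analyze the procedure as if the supply of observations were unlimited.

In each batch, the number of observations at $e$ is then Poisson with mean $w_e=nP_e/(2R)$. These numbers are independent across positions and batches. Let $Z_1,Z_2,\dots$ be the values observed at $e$ in one batch, and put
$$A_e=\frac1{w_e}\sum_aZ_a,\qquad A'_e=\frac1{w_e^2}\sum_{a\ne b}Z_aZ_b.$$
Write $\nu_e^2=\mathbb EZ_1^2\le\nu^2$. The $j$-th factorial moment of the Poisson count is $w_e^j$. Expanding the squares therefore gives
$$\mathbb EA_e=M_e,\qquad\operatorname{Var}A_e=\frac{\nu_e^2}{w_e},\qquad\mathbb EA'_e=M_e^2,\qquad\operatorname{Var}A'_e=\frac{4M_e^2\nu_e^2}{w_e}+\frac{2\nu_e^4}{w_e^2}.$$

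Divide the positions with $P_e\ge1/(dn)$ into $O(\ell)$ graphs $G_w=\{e:w\le w_e<2w\}$, where $w$ ranges over integer powers of two. On $G_w$, put $\alpha^2=w/(4\nu^2)$, so that $\alpha\le B$. Set $y_e=\alpha A_e$ and $q_e=\alpha^2A'_e$. Then
$$\operatorname{Var}y_e\le1/4,\qquad\operatorname{Var}q_e\le\alpha^2M_e^2+1/8.$$
So the batches give $R$ independent probes of $\alpha M$ on $G_w$.

Apply Theorem 3 and divide its output by $\alpha$. Since $P_e<4Rw/n$ on $G_w$, with probability at least $1-\delta$ we have
$$\sum_{e\in G_w}P_e(\widehat M_e-M_e)^2\le\frac{4Rw}n\cdot\frac{Cd\ell^{46}}{\alpha^2}\le C\,\frac{\nu^2d\ell^{50}}n.$$
Failures add at most $4\delta=2/n$ to the risk. Summing over $w$ proves the theorem. ∎
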